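# Tight Time Bounds for Packet Routing in Concurrent Self-Adjusting Tree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary search tree network has a bottleneck link at every moment. We show that concurrent rotations overcome this bottleneck, and we determine how quickly they can do so. In our model, $n$ synchronous nodes form a binary search tree, rotate node-disjoint links in parallel, and forward indivisible packets over links of unit capacity. If every node sends and receives at most $h$ packets, the optimal worst-case delivery time is

$$\Theta\!\left((h+\log n)\left\lceil \frac{\log n}{\log(2+h/\log n)}\right\rceil\right).$$

This is $\Theta(\log^2 n)$ for a permutation, and $\Theta(h)$ when $h\ge n^\varepsilon$ for a fixed $\varepsilon>0$. The upper bound is attained by a decentralized randomized algorithm that is given $h$ and starts from a tree of logarithmic height. The lower bound holds even for offline schedules that choose their initial tree. We also give a deterministic optimal algorithm for permutations, and an online algorithm with expected makespan $O(\mathrm{OPT}+n^\varepsilon)$.

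# 1 Introduction

## 1.1 Motivation

Reconfigurable interconnects allow a datacenter to change its topology while it carries traffic. SplayNet [16] is one of the simplest designs that use this ability. Its nodes form a binary search tree (BST), so degrees are small and routing is local. Rotations bring communicating nodes together, as in a splay tree [17].

SplayNet serves one request at a time, whereas a real network has many requests pending. Peres [14] therefore proposed a concurrent SplayNet, in which different parts of the tree rotate simultaneously, and asked how concurrency affects performance.

There is an obvious reason to expect little gain. Every binary tree has a link with $\Omega(n)$ nodes on each side, so every fixed binary tree needs linear time for some permutation. A rotation changes only a constant number of links. The question is whether many rotations, performed together, can supply the bandwidth that each individual tree lacks.

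## 1.2 Objectives

Our objective is to find the least time in which a rotating search tree can serve a set of concurrent requests.

The analysis in [14] concludes that a *super-round* of $m$ concurrent requests lasts $O(\log n\log m)$ time-slots. There, a request is served when its endpoints become adjacent. Under that rule the conclusion cannot hold as a worst-case bound on completion time, because no BST contains two of the links $(i,m+i)$, $0\le i<m$.

We therefore also allow a packet to be forwarded through intermediate nodes, with each link carrying one packet per direction per time-slot. We ask whether the intended bound then becomes attainable, and whether anything faster is possible. We also study, with completion time as the cost, the proposal in [14] to adapt dynamic optimality to tree networks.

## 1.3 Contribution

The *load* of a set of requests is the largest number of packets that one node must send or must receive. All our upper bounds for decentralized algorithms assume synchronous operation and an initial tree of height $O(\log n)$. The lower bounds assume indivisible packets.

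1. **A tight bound for every load (Theorem 1).** The optimal worst-case time at load $h$ is $\Theta(\tau(n,h))$, where
$$\tau(n,h)=(h+\log n)\left\lceil \frac{\log n}{\log(2+h/\log n)}\right\rceil .$$
The algorithm is decentralized and randomized, and is given $h$. The lower bound holds for an explicit permutation, repeated $h$ times and known in advance.

2. **The length of a super-round (Theorem 2).** Suppose that $m$ requests have load 1 and are known to both their endpoints. A deterministic decentralized algorithm serves them in $O(\log n+\log^2m)$ time-slots with $O(m\log n)$ rotations. Some such sets need $\Omega(\log^2m)$ time-slots.

3. **Constant competitiveness in time (Theorem 3).** For fixed $\varepsilon>0$, a decentralized online algorithm has expected makespan $O(\mathrm{OPT}+n^\varepsilon)$ on every input fixed in advance. Here OPT may use an arbitrary graph of maximum degree 3 in each time-slot. Against this benchmark, an additive term $n^{\Omega(1)}$ is necessary.

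4. **The adjacency rule (Theorem 4).** For $m$ requests with distinct endpoints, known at both ends, let $\omega$ be the largest number that pairwise cross. The time needed under the rule of [14] lies between $\omega$ and $O(\log n+\omega\log^2m)$.

The upper and lower bounds come from the same phenomenon. In logarithmic time, rotations can build a *ladder*, in which linearly many links join two key ranges. But a wide ladder also requires logarithmic time to build, and the search order allows a key range to face only a constant number of others on average.

## 1.4 Organization

Section 2 discusses related work and Section 3 defines the model. Section 4 presents the algorithms. Section 5 analyzes them and proves the lower bounds. Section 6 lists open directions.

# 2 Related Work

In [16], Schmid et al. bound the amortized cost of sequential SplayNet by the entropies of the sources and destinations. The concurrent design of [14] was developed into DiSplayNet [15], which is analyzed in terms of both work and makespan. CBNet [18] forwards messages along the tree and uses counters to reduce the number of rotations. To our knowledge, no worst-case makespan sublinear in the number of requests was known for a self-adjusting BST network at load 1.

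Avin and Schmid [3] pose the design of dynamically optimal networks as an open problem. For sequential searches from the root, Chmel et al. [6] prove that splay trees are $\tilde O(\log\log n)$-competitive. That result counts total work. Theorem 3 concerns parallel time and has no implication for the classical conjecture.

RotorNet [11] cycles through a fixed list of matchings. Amir et al. [2] determine the latency–throughput tradeoff of such oblivious networks when an arbitrary permutation may be installed in every time-slot. Our Algorithm 2 follows their Elementary Basis Scheme: it corrects one address digit at a time and uses the random intermediate nodes of Valiant and Brebner [19]. Their connections do not in general fit inside a search tree. We use reflections instead, as in book embeddings of complete graphs [5], and build them by local rotations. The lower bound of [2] concerns oblivious designs, whereas ours also covers schedules tailored to the demand.

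Galtier et al. [9] show that $O(\log n)$ simultaneous flips connect any two triangulations of a convex polygon, or equivalently any two BSTs. Our topology routines are explicit decentralized instances of this fact. Algorithm 1 uses the partition step of Quicksort [10], and Algorithm 3 uses Mirsky's decomposition of a partial order [12].

Entropy arguments for transposition go back to Floyd [8] and to Aggarwal and Vitter [1], where the memory model supplies fixed blocks. A rotating tree has no given blocks. The main step of our lower bound shows that locality and search order together create nearly isolated blocks that last for logarithmic time.

# 3 Model and Background

Logarithms are binary and $n\ge2$.

**Definition 1. Network model:** The nodes $0,\dots,n-1$ form a BST, whose links join parents to children. To *rotate* the link between $u$ and its parent $v$, we put $u$ in the place of $v$ and make $v$ a child of $u$. The subtree of $u$ whose keys lie between $u$ and $v$ passes to $v$.

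**Definition 2. Time-slot:** A time-slot, or *slot*, has two steps. First, each link carries at most one packet and $O(\log n)$ control bits in each direction. Second, a set of pairwise node-disjoint links is rotated. Packets stay at their nodes during rotations. They may be stored or copied, but not split or coded, and control bits carry no payload.

**Definition 3. Batch:** A request $(s,d)$ asks for a packet to be moved from $s$ to $d$. A batch $\mathcal F$ is a multiset of requests present at the start. Its *load* is the largest number of requests with a common source or with a common destination, not counting those with $s=d$. A *super-round* is a batch of load 1. The *makespan* is the number of slots until all packets are delivered.

**Definition 4. Decentralized algorithm:** Initially a node knows $n$, its key, its links and the requests of which it is the source. All nodes start together, in a tree whose height has a known bound $O(\log n)$. Local computation and storage are free.

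The lower bounds apply to a larger class of executions.

**Definition 5. $c$-local schedule:** Fix an integer $c\ge 3$. A $c$-local schedule uses a BST $\mathcal T_t$ in slot $t$, with the capacities of Definition 2. Every link of $\mathcal T_{t+1}$ joins nodes at distance at most $c$ in $\mathcal T_t$. The whole schedule, including $\mathcal T_1$, may depend on the batch.

Executions under Definition 2 are 3-local (Section 4.1). A larger $c$ covers parallel zig-zig and zig-zag steps. The constants in our lower bounds depend on $c$.

**Entropy:** We use the following standard facts [7].

- A variable with at most $k$ values has entropy at most $\log k$.
- If no value has probability above $\pi$, the entropy is at least $\log(1/\pi)$.
- Conditional entropy satisfies the triangle inequality $H(Z\mid X)\le H(Y\mid X)+H(Z\mid Y)$.
- Fano's inequality: if $X$ and $Y$ take values in a common set of at most $k+1$ elements, then $H(Y\mid X)\le 1+\Pr[X\ne Y]\log k$.

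We also use a Chernoff bound [13, Theorem 4.4]. If $X$ is a sum of independent indicator variables and $t\ge6\,\mathbb E X$, then $\Pr[X\ge t]\le2^{-t}$.

# 4 Design Overview

## 4.1 Concurrent rotations

Rotations of node-disjoint links need no locks. Consider one end of a link that is not itself rotated. It either stays at its node or passes to that node's rotation partner, and the two partners can decide which. Different rotations move different link ends, so they commute.

A constant number of message exchanges tells every node its new neighbors. Each new link joins nodes that were at distance at most 3. Any sequence of rotations can be *undone* by rotating the same links in reverse order, and for this a node only needs to remember its own partners.

A *region* is a set of nodes that induces a connected subtree. This subtree is a BST, and rotations inside the region act on it as though the other nodes were absent. Disjoint regions can therefore work in parallel. We keep them synchronized by padding their routines to a common length.

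A *spine* is a region $u_1<\dots<u_k$ in which $u_{i+1}$ is the right child of $u_i$. It is *indexed* if each $u_i$ knows $i$ and $k$. Any run of consecutive nodes in a spine is again a spine.

## 4.2 Topology routines

**Straighten$(U)$** turns a region into a spine. A message from the top of $U$ identifies its rightmost path. In every later slot, each node of the current rightmost path that has a left child in $U$ rotates with that child.

**Fold$(U,M)$** takes an indexed spine $U=\{u_1<\dots<u_k\}$ and a marked subset $M$, and makes $M$ a spine. In step $j=0,\dots,\lfloor\log k\rfloor$, each unmarked $u_i$ such that $i<k$ and $i$ is an odd multiple of $2^j$ rotates with its right child.

**Scan$(U)$** runs Fold$(U,\emptyset)$, makes one upward and one downward pass in the resulting shallow tree, and undoes the fold. It computes prefix sums or prefix minima in key order, or broadcasts a value.

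**Connect$(U,A,B)$** takes an indexed spine $U$ and marked subsets $A=\{x_1,\dots,x_p\}$ and $B=\{y_1,\dots,y_p\}$ with
$$x_1<\dots<x_p<y_p<\dots<y_1 .$$
It ranks $A\cup B$ by a Scan and runs Fold$(U,A\cup B)$. It then turns $A\cup B$ into the *ladder*, which is the downward path
$$x_1,\;y_1,\;x_2,\;y_2,\;\dots,\;x_p,\;y_p .$$
All the pairs $(x_i,y_i)$ are now links. The rotations for the last step are given in Lemma 2.

**Gather$(V)$** makes a marked set $V$ an indexed spine, starting from the initial tree. Let $U$ consist of $V$ and all its ancestors. An upward and a downward pass identify $U$ and compute sizes and ranks in $U$ and $V$. We then run Straighten$(U)$ and Fold$(U,V)$.

## 4.3 Distributed routines

Each algorithm ends by undoing its Gather, which restores the initial tree.

### Algorithm 1: Partition

The input is a super-round and a marked set $V$ containing all its endpoints. Run Gather$(V)$ and regard $V$ as one *block*. Repeat the following stage, in parallel on all blocks with at least two nodes.

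1. Split the block into a left half $L$ and a right half $R$, whose sizes differ by at most one. Broadcast the largest key of $L$.
2. Call a packet *misplaced* if its destination lies in the other half. Let $A\subseteq L$ and $B\subseteq R$ be the nodes holding misplaced packets.
3. If $|A|>|B|$, add to $B$ the first $|A|-|B|$ empty nodes of $R$. If $|B|>|A|$, enlarge $A$ symmetrically.
4. Connect $A$ and $B$, swap the contents of each pair $(x_i,y_i)$, and undo the Connect.
5. Make $L$ and $R$ the new blocks.

### Algorithm 2: Sweep

Let $n'=2^\ell$ be the largest power of two not exceeding $n$. The parameter is a power of two $b$ with $2\le b\le n'$. Put $r=\lceil \ell/\log b\rceil$ and write $n'=b_1\cdots b_r$, where each $b_i$ is a power of two in $[2,b]$. Let $s_i=b_{i+1}\cdots b_r$, so that $s_r=1$.

A *transfer* repeats four actions until no packet is waiting for it: build the required links, send packets for $\lceil\log n\rceil$ slots, undo the links, and test by a Scan whether any packet is still waiting.

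**Relays.** Gather all nodes. For $0\le j<n-n'$, node $2j$ transfers its packets to its neighbor $2j+1$, which also receives on its behalf. The other $n'$ nodes, including these neighbors, are the *relays*. Fold them into a spine. Number them from $0$ to $n'-1$, and write these numbers with $r$ digits in radices $b_1,\dots,b_r$, most significant first.

**Reflections.** An *$i$-block* is a maximal set of relays that agree on their first $i-1$ digits. Number its positions $0,\dots,b_is_i-1$. For $0\le\theta<b_i$, reflection $\theta$ is the map
$$y\longmapsto(\theta s_i-1-y)\bmod b_is_i .$$
It reverses the first $\theta s_i$ positions, and separately reverses the remaining ones. One Connect on each part thus links every relay to its image. The middle relay of an odd part is its own image and needs no link.

Write $y=as_i+o$ with $0\le o<s_i$. The reflection replaces digit $i$, which is $a$, by $(\theta-1-a)\bmod b_i$. It replaces $o$ by $s_i-1-o$, so it complements every later digit.

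**Routing.** A *sweep* takes every packet to a target relay in stages $i=1,\dots,r$. Stage $i$ performs one transfer for each $\theta$, in all $i$-blocks at once. In each stage a packet uses exactly one reflection, the one that gives it digit $i$ of its target.

Every packet independently chooses a uniformly random relay. A first sweep takes it there, and a second takes it to the relay of its destination. Finally, undo the Fold and transfer the packets addressed to non-relays.

### Algorithm 3: Peel

This algorithm serves requests by making their endpoints adjacent. All endpoints are distinct, and each knows its partner. Gather the endpoints and halve the blocks as in Algorithm 1. In each block, consider the pending requests that have one endpoint in each half. Repeat the following steps until no block has such a request.

1. Mark an endpoint of such a request if its partner is smaller than the partner of every earlier such endpoint in the same half.
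2. Connect the marked nodes of the two halves, serve the linked pairs, and undo the Connect.

# 5 Concurrency Analysis

Section 5.1 bounds the topology routines, and Section 5.2 bounds the delivery time. Section 5.3 develops the lower bounds, and Section 5.4 combines the two sides. Section 5.5 examines the assumptions of the model.

## 5.1 Length of the topology routines

**Lemma 1.** *On a region with $k\ge2$ nodes and height $D$, Straighten takes $O(D)$ slots. On an indexed spine with $k\ge2$ nodes, Fold and Scan take $O(\log k)$ slots. Each uses $O(k)$ rotations. Gather$(V)$ takes $O(\log n)$ slots and $O(|V|\log n)$ rotations.*

*Proof.* The links rotated in one step of Straighten are disjoint. Each rotation adds a node to the rightmost path and replaces one hanging subtree by its two child subtrees. The largest hanging height therefore falls in every step.

For Fold, we claim that the following holds before step $j$. The rightmost path consists of $M$, the node $u_k$, and the nodes $u_i$ with $2^j\mid i$. Moreover, every subtree hanging from it within $U$ has at most $j$ levels.

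This is true for $j=0$. In step $j$, the partner of a rotating node $u_i$ has its index in $(i,i+2^j]$, so the rotated links are disjoint. Node $u_i$ leaves the path and becomes the parent of two old hanging subtrees. This proves the claim.

At the end the path is $M\cup\{u_k\}$, so $M$ is a spine. Each rotation removed one node from the path. If $M=\emptyset$, the final height is $O(\log k)$, which gives the bound for Scan. In Gather, the region $U$ has height $O(\log n)$ and $O(|V|\log n)$ nodes. ∎

**Lemma 2.** *On an indexed spine with $k\ge2$ nodes, Connect can be performed in a decentralized way in $O(\log k)$ slots with $O(k)$ rotations.*

*Proof.* It remains to turn a spine of $2p$ nodes into the ladder. We describe the reverse transformation.

Before step $j$, the path consists of the pairs $(x_i,y_i)$ with $2^j\mid i$ or $i=p$, and the hanging subtrees have at most $j$ levels. For every odd multiple $i<p$ of $2^j$, put $i'=\min(i+2^j,p)$. The nodes $x_i,y_i,x_{i'},y_{i'}$ are consecutive on the path, and these groups of four are disjoint. In each group, rotate the links
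$$(y_i,x_{i'}),\qquad(x_i,x_{i'}),\qquad(y_i,y_{i'})$$
in this order. Now $x_i$ is the left child of $x_{i'}$, and $y_i$ is the right child of $y_{i'}$. The path passes through $x_{i'}$ and $y_{i'}$, and the hanging subtrees have gained at most one level.

After $\lfloor\log p\rfloor+1$ steps and fewer than $3p$ rotations, the height is $O(\log k)$. Straighten then produces the spine. The whole sequence depends only on $p$, so each node can compute its part from its index and perform it backwards. ∎

## 5.2 Delivery time

**Lemma 3.** *For $k=|V|\ge2$, Partition delivers a super-round in $O(\log n+\log^2k)$ slots with $O(k\log n)$ rotations. No node stores more than one packet.*

*Proof.* We maintain two invariants: every node holds at most one packet, and every packet is in the block of its destination.

Suppose $L$ holds $\alpha$ misplaced packets and $R$ holds $\beta\le\alpha$. The other case is symmetric. Let $R$ also hold $\delta$ packets that are not misplaced. Destinations are distinct, so $\alpha+\delta\le|R|$. Hence $R$ has
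$$|R|-\beta-\delta\ge\alpha-\beta$$
empty nodes, and step 3 is possible. The swap moves exactly the misplaced packets, so both invariants hold for the new blocks.

After $\lceil\log k\rceil$ stages every block is a single node. By Lemmas 1 and 2, a stage takes $O(\log k)$ slots and $O(k)$ rotations in total. Adding the cost of Gather completes the proof. ∎

**Lemma 4.** *For every batch of load at most $h$ and every $x\ge0$, with probability at least $1-2^{-x}$, Sweep finishes in*
$$O\big(r\,(h+b(\log n+x))\big)$$
*slots.*

*Proof.* A transfer in which no link must carry more than $X$ packets in either direction takes $O(X+\log n)$ slots. The first and last transfers therefore take $O(h+\log n)$ slots. Each relay stands for at most two nodes, so it is the start of at most $2h$ packets and the final target of at most $2h$.

Fix a sweep, a stage $i$, a relay $v$ and a reflection $\theta$. Let $X$ count the packets that begin this stage at $v$ and use $\theta$. For such a packet, $v$ and $\theta$ determine digits $1,\dots,i$ of its target. They also determine digits $i,\dots,r$ of the relay at which it began the sweep, since these have been complemented exactly $i-1$ times.

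In the first sweep, at most $2hb_1\cdots b_{i-1}$ packets have a suitable start. Each chooses a suitable target with probability $1/(b_1\cdots b_i)$. In the second sweep, at most $2hs_i$ packets have a suitable target. Each has a suitable start with probability $1/(b_is_i)$.

In both cases $X$ is a sum of independent indicators with mean at most $2h/b_i$. Thus
$$\Pr\big[X\ge12h/b_i+4\log n+x\big]\le n^{-4}2^{-x}.$$
There are at most $2n^2\log n\le n^4$ choices of sweep, stage, relay and reflection. If none of these events occurs, stage $i$ takes $b_i\cdot O(h/b_i+\log n+x)$ slots. We sum over the $2r$ stages. ∎

## 5.3 Entropy analysis

Fix a $c$-local schedule with makespan $T$. We may assume that it never copies packets, by keeping for each packet only one trajectory that reaches its destination.

Let $q$ be a sufficiently large integer, and put
$$\gamma=c\,2^c,\qquad w=\left\lfloor\frac{\log q}{2\log\gamma}\right\rfloor=\Theta(\log q).$$
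Then $\gamma^w\le\sqrt q$. Divide time into $K=\lceil T/w\rceil$ *windows* of $w$ slots, padding the last one with idle slots.

**Lemma 5.** *Fix a window, and give the nodes weights in $[0,q]$ with total $W$. The nodes can be partitioned into at most $W/q+1$ cells such that:*

*(a) every cell has weight less than $3q$;*

*(b) the keys split into at most $2W/q+1$ intervals, each contained in a cell;*

*(c) at most $2W/\sqrt q$ packets change cell during the window.*

*Proof.* Take the first tree of the window and process its non-root nodes from the bottom up. Whenever the weight still attached at or below a node is at least $q$, cut the link to its parent. The cells are the resulting components.

There are at most $W/q$ cuts. A cell consists of its top node and at most two parts of weight less than $q$, which gives (a). The keys below a cut link form an interval, so each cut creates at most two boundaries in the key order. This gives (b).

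Keep the cells fixed throughout the window, and call a link *external* if it joins different cells. An external link of $\mathcal T_{t+1}$ corresponds to a path of length at most $c$ in $\mathcal T_t$. This path contains an external link of $\mathcal T_t$. Since degrees are at most 3, a given link lies on at most
$$\sum_{s<c}(s+1)2^s\le\gamma$$
such paths. So the number of external links grows by a factor of at most $\gamma$ per slot. The number of packets they carry during the window is at most
$$2\,\frac Wq\sum_{s<w}\gamma^s\le\frac{2W}{\sqrt q}.\qquad∎$$

The search order is used only in (b). We combine it with a simple observation. If two labelings of the keys are constant on the parts of partitions into $k$ and $k'$ intervals, then the pair of labels takes fewer than $k+k'$ values.

**Definition 6. Group entropy $H(\mathcal F)$:** Let $\mathcal F$ consist of $q^2$ requests with distinct sources and distinct destinations. Split the sorted sources into $q$ consecutive groups of size $q$, and do the same for the destinations. Let $I$ and $J$ be the source group and the destination group of a uniformly random request. We define $H(\mathcal F)=H(J\mid I)$.

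The *transposition* sends the source of rank $iq+j$ to the destination of rank $jq+i$, for $0\le i,j<q$. It has $H(\mathcal F)=\log q$.

**Lemma 6.** *For a batch $\mathcal F$ as in Definition 6,*
$$T\ge\min\left\{\frac{q-1}3,\ \Big(\frac{H(\mathcal F)}8-2\Big)w\right\}.$$

*Proof.* Suppose $T\le(q-1)/3$. Then no node ever holds more than $1+3T\le q$ packets. Apply Lemma 5 to every window, weighting each node by the number of packets it holds when that window begins. Here $W=q^2$.

Choose a packet uniformly at random. Let $Z_j$ and $Z'_j$ be the cells of window $j$ that contain it at the beginning and at the end of that window. Put $Z_0=Z'_0=I$ and $Z_{K+1}=J$. Three estimates hold for $0\le j\le K$.

- No value of $Z_j$ has probability above $3/q$, by (a). Hence $H(Z_j)\ge\log(q/3)$.
- By (c), $\Pr[Z_j\ne Z'_j]\le2/\sqrt q$. Fano's inequality gives $H(Z_j\mid Z'_j)\le1+2\log q/\sqrt q\le4$.
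- Both $Z'_j$ and $Z_{j+1}$ are labels of the node that holds the packet after $jw$ slots. By (b), each labeling needs at most $2q+1$ intervals, and the labelings for $I$ and $J$ need only $q$. Hence $H(Z'_j,Z_{j+1})\le\log(5q)$.

It follows that
$$H(Z_{j+1}\mid Z_j)\le H(Z_j\mid Z'_j)+H(Z'_j,Z_{j+1})-H(Z_j)\le4+\log15<8 .$$
The triangle inequality gives $H(\mathcal F)\le8(K+1)$. Since $T>(K-1)w$, the lemma follows. ∎

At a large load, only a small fraction of the packets can move during a window. This reduces the entropy that one window can contribute.

**Lemma 7.** *Let $q=\lfloor\sqrt n\rfloor$, and let $\mathcal F$ be a permutation of the nodes $0,\dots,q^2-1$ with $H(\mathcal F)>0$. If the batch consists of $h\ge w$ copies of $\mathcal F$, then*
$$T=\Omega\!\left(\frac{h\,H(\mathcal F)}{\log(2+h/w)}\right).$$

*Proof.* Put $\rho=w/h\le1$. There are $hq^2$ packets, and $n\le3q^2$. Assign node $v$ to *group* $\lfloor v/q\rfloor$, which agrees with Definition 6 on the first $q^2$ nodes. There are at most $3q$ groups.

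Fix a window and apply Lemma 5 with unit weights. There are at most $3q+1$ cells, each with fewer than $3q$ nodes. At most $9q$ pairs of a group and a cell intersect, and at most $6q^{3/2}$ packets change cell.

For a uniformly random packet, let $Y,Y'$ be its groups and $Z,Z'$ its cells at the beginning and the end of the window. Let $E$ indicate that it crosses at least one link during the window. The link capacities give
$$p:=\Pr[E=1]\le\frac{2nw}{hq^2}\le6\rho .$$
If $p=0$, then $H(Y'\mid Y)=0$. Otherwise, write $H_*$ for entropy conditioned on $E=1$.

A set of at most $3q$ nodes sends at most $9qw$ packets during the window, and receives at most $9qw$. Given $E=1$, every value of $Y$ and every value of $Z'$ therefore has probability at most
$$\frac{9qw}{phq^2}=\frac{9\rho}{pq}.$$
Each of the pairs $(Y,Z)$ and $(Y',Z')$ takes at most $9q$ values. Hence
$$H_*(Z\mid Y)\le\log\frac{81\rho}p,\qquad H_*(Y'\mid Z')\le\log\frac{81\rho}p .$$
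By Fano's inequality and $1/h\le\rho$,
$$H_*(Z'\mid Z)\le1+\frac{6\log(3q)}{ph\sqrt q}=1+O(\rho/p).$$

If $E=0$, then $Y'=Y$. Also $H(E)\le p\log(e/p)$. The triangle inequality now gives
$$H(Y'\mid Y)\le H(E)+p\,H_*(Y'\mid Y)\le p\log\frac ep+2p\log\frac{81\rho}p+O(\rho).$$
Write $\log(e/p)=\log(e\rho/p)+\log(1/\rho)$, and use $p\log(a\rho/p)\le a\rho$ for $a>0$. We obtain
$$H(Y'\mid Y)=O\big(\rho\log(2+1/\rho)\big).$$

Summing over the windows gives
$$H(\mathcal F)=O\!\left(\frac{Kw}h\log(2+h/w)\right).$$
Since $\mathcal F$ is not the identity, some node must send $h$ packets over at most three links. Thus $T\ge h/3\ge w/3$, and $Kw\le T+w\le4T$. ∎

Almost all permutations have large group entropy. Let $\mathcal F$ be a uniformly random bijection, and let $N\ge1$ count the requests that share both groups with a random request. Then $\mathbb EN\le2$, so
$$\mathbb E[\log q-H(\mathcal F)]=\mathbb E\log N\le1 .$$
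By Markov's inequality, $H(\mathcal F)\ge\frac12\log q$ with probability at least $1-2/\log q$. Up to constant factors, Lemmas 6 and 7 therefore give the same bounds for almost all permutations of $q^2$ nodes as for the transposition.

## 5.4 Tight bounds

**Theorem 1.** *Let $n\ge2$ and $h\ge1$.*

*(a) A decentralized randomized algorithm, given $h$, serves every batch of load at most $h$ in $O(\tau(n,h))$ slots with probability at least $1-1/n$.*

*(b) For every fixed $c$, some batch of load at most $h$ requires $\Omega(\tau(n,h))$ slots under every $c$-local schedule.*

*Proof.* (a) Let $b$ be the largest power of two not exceeding $\min\{n',\,2+h/\log n\}$. Then
$$b\log n\le h+2\log n,\qquad r\le2\left\lceil\frac{\log n}{\log(2+h/\log n)}\right\rceil .$$
Apply Lemma 4 with $x=\log n$.

(b) For bounded $n$ we have $\tau=O(h)$, and $h$ packets from one source suffice. For large $n$, take $h$ copies of the transposition on the first $q^2$ nodes, where $q=\lfloor\sqrt n\rfloor$.

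If $h<w$, then $\tau=O(\log^2n)$. Lemma 6, applied to one copy, gives $T=\Omega(\log^2n)$.

If $h\ge w$, then $h+\log n=O(h)$ and $\log(2+h/w)=O(\log(2+h/\log n))$. Lemma 7, together with $T\ge h/3$, gives $T=\Omega(\tau)$. ∎

**Theorem 2.** *Suppose that every node knows whether it is an endpoint of a request. A deterministic decentralized algorithm serves every super-round of $m$ requests in $O(\log n+\log^2m)$ slots, using $O(m\log n)$ rotations and one-packet buffers. Without that knowledge, it needs $O(\log^2n)$ slots.*

*For every $m\le n$ and fixed $c$, some super-round of at most $m$ requests requires $\Omega(\log^2m)$ slots under every $c$-local schedule.*

*Proof.* Apply Lemma 3 with $V$ equal to the set of endpoints, or to the set of all nodes. For the lower bound we may assume that $m$ is large. Apply Lemma 6 to a transposition with $q=\lfloor\sqrt m\rfloor$. ∎

The bounds in terms of $m$ match whenever $m\ge2^{\sqrt{\log n}}$.

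Now let requests be released at their sources over time, with the input fixed in advance but unknown to the algorithm. Let OPT be the smallest makespan of an offline schedule that has the link capacities of Definition 2 and may use any graph of maximum degree 3 in each slot.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1]$, a decentralized online algorithm has expected makespan $O(\mathrm{OPT}+n^\varepsilon)$. If a $c$-local algorithm guarantees expected makespan $O(\mathrm{OPT})+a(n)$, then $a(n)=n^{\Omega(1)}$.*

*Proof.* Run Sweep repeatedly, each time on the packets released so far and not yet delivered. Let $b$ be the largest power of two not exceeding $\max\{2,n^{\varepsilon/2}\}$, so that $r=O(1/\varepsilon)$. This choice does not depend on the load.

Let $t^*$ be the last release time and $h$ the load of the entire input. Then $\mathrm{OPT}\ge\max\{t^*,h/3\}$. All packets are delivered by the end of the first run that starts at or after $t^*$. That run is among the first $t^*+1$, so the makespan is at most $t^*$ plus twice the longest of these runs.

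Each run uses fresh random choices. By Lemma 4 and a union bound, with probability at least $1-2^{-x}$ all these runs last
$$O\big(h+b(\log n+\log(t^*+1)+x)\big)$$
slots. Integrate over $x$, and use $b\log(t^*+1)\le t^*+1+b\log b$. The expected makespan is $O(t^*+h+b\log n)=O(\mathrm{OPT}+n^\varepsilon)$.

For the second claim, take $h=\lceil\max\{a(n),\log n\}\rceil$ copies of the transposition. It exchanges nodes in pairs, so a fixed matching gives $\mathrm{OPT}\le h$. The proof of Theorem 1(b) then implies $\tau(n,h)=O(h)$. This forces $h=n^{\Omega(1)}$, and hence $a(n)=n^{\Omega(1)}$. ∎

## 5.5 Forwarding, locality and search order

We first show that forwarding is needed. Two pairs of nodes *cross* if their four endpoints are distinct and alternate in key order.

**Theorem 4.** *Consider $m$ requests with $2m$ distinct endpoints, each of which knows its partner. Let $\omega$ be the largest number of pairwise crossing requests. If a request is served only when its endpoints are adjacent, every sequence of BSTs needs at least $\omega$ slots. Peel needs $O(\log n+\omega\log^2m)$ slots.*

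*Proof.* Let $u$ be a child of $v$. The keys strictly between them form a subtree whose only outgoing link leads to $u$. So no two links of a BST cross, and each slot serves at most one member of a pairwise crossing family.

For the upper bound, fix a block. Write a pending request between its halves as $(u,v)$, with $u$ in the left half. Put $(u,v)\prec(u',v')$ if $u<u'$ and $v<v'$. Chains of this order are pairwise crossing, so they have at most $\omega$ elements.

The marking rule is a prefix-minimum computation. In both halves, it marks exactly the endpoints of the minimal requests. Distinct minimal requests are incomparable and hence nested, so Connect joins every marked node to its partner.

Removing the minimal requests shortens the longest chain by one. Each of the $\lceil\log 2m\rceil$ halving levels therefore needs at most $\omega$ iterations, of $O(\log 2m)$ slots each. Adding the cost of Gather gives the bound. ∎

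The second logarithmic factor in the bound $\Theta(\log^2n)$ requires both locality and search order.

**Proposition 1.**

*(a) If an arbitrary BST may be used in each slot, every super-round can be served offline in $\lceil\log n\rceil$ slots.*

*(b) Let $n=2^{\ell+1}-1$. If changes are 3-local but the binary trees need not be search trees, every permutation of $2^\ell$ given nodes can be served offline in $O(\log n)$ slots.*

*Proof.* (a) Follow Partition on all nodes, installing the ladders of each stage in a single slot.

(b) Make the given nodes the leaves of a complete binary tree, and name each by its initial $\ell$-bit path from the root. At every node of depth $j$, exchange the parents of its two middle grandchildren. This change is 3-local, and it interchanges the bits tested at levels $j+1$ and $j+2$.

Perform this exchange alternately for all even $j$ and for all odd $j$. Each bit moves one level per step, except that it pauses for one step and turns around at either end. Within $2\ell$ steps, every bit has been tested at the last level.

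When a bit first reaches that level, the leaves that differ only in this bit are siblings. They can swap or keep their packets in two extra slots. Running the whole sequence forwards and then backwards realizes a Beneš network, which can route every permutation [4]. ∎

# 6 Next Steps

## 6.1 Algorithm

Sweep is randomized and makes no attempt to save rotations. It remains open whether a deterministic decentralized algorithm can attain $\tau(n,h)$ at every load, and how few rotations suffice at that speed. Our routines also rely on synchronous slots. Asynchronous and fault-tolerant versions are natural next goals.

## 6.2 Analysis

Theorem 3 compares a tree with arbitrary networks of maximum degree 3, and against them a polynomial additive term is unavoidable. Against the best offline *BST* schedule, we do not know whether a decentralized algorithm can achieve makespan $O(\mathrm{OPT}+\log n)$. Our lower bounds also treat packets as indivisible, so they leave open whether network coding can beat $\Theta(\log^2n)$ for permutations.
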